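# VC Dimension of Finite-Precision Recurrent Networks using Successive Refinement of Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the VC dimension of recurrent networks with real weights and quantized states. For threshold networks with $w$ weights and input length $T\ge\log^2 w$, the largest VC dimension is $\Theta(w\min\{T,\,w+\log T\})$. This closes a gap left by Koiran and Sontag in 1998, and improves both their lower and their upper bound. For $n$ units with $Q$ levels, the order is $w\min\{T\log Q,\,n\log Q+\log T\}$ with real inputs and $w\min\{T+\log Q,\,n\log Q\}$ with quantized inputs. The lower bounds use networks that read their own weights at increasing resolution. The upper bounds use a successive quantization of the weight space, whose errors we control through mutual information.

## 1 Introduction

Neural networks often run with few bits per activation (Hubara et al., 2018), and the expressive power of finite-precision recurrent models is an active subject (Zubić et al., 2026). The number of samples needed to learn a network is governed by its VC dimension (Hanneke, 2016). For feedforward networks, this quantity is known up to constants for threshold units (Baum and Haussler, 1989; Maass, 1994) and nearly so for ReLU units (Bartlett et al., 2019).

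However, to our knowledge, its order for recurrent networks has remained unknown even with one bit per unit. For threshold networks with $w$ weights and inputs of length $T$, Koiran and Sontag (1998) proved the bounds

$$\Omega\big(w\log(T/w)\big)\qquad\text{and}\qquad O\big(\min\{wT\log(wT),\;w^2+w\log(wT)\}\big).\tag{1}$$

These meet when $T$ is exponential in $w$, and the case of polynomial $T$ was left open. Later results do not decide it. Iterating a binary generator $T$ times multiplies its VC dimension by $O(T)$ (Joshi et al., 2025), which gives $O(wT\log w)$ for threshold networks. Sigmoid recurrent networks with Gaussian noise of deviation $\sigma$ have sample complexity $O(w\log(T/\sigma))$ (Fathollah Pour and Ashtiani, 2023). Since rounding is commonly modeled as white noise (Gray and Neuhoff, 1998), one might expect a logarithmic dependence on $T$ for quantized networks too.

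In this paper, we show that the dependence is linear in $T$ until the state memory is exhausted. We determine the order, up to absolute constants, for every number of quantization levels and every $T\ge\log^2 n$, where $n$ is the number of units.

## 2 Fundamental Definition and Formulation for the Quantized Network

Logarithms are natural unless a base is shown. The letter $C$ and the symbols $O,\Omega,\Theta$ involve only absolute constants.

**Definition 1.** For an integer $Q\ge2$, the quantizer with $Q$ levels is

$$\sigma_Q(z)=\min\{Q-1,\max\{0,\lfloor z\rfloor\}\}.$$

A quantized recurrent network processes input vectors $u_1,\dots,u_T$ by

$$x_0=0,\qquad x_t=\sigma_Q(Ax_{t-1}+Bu_t+c),\tag{2}$$

where $\sigma_Q$ acts on each coordinate. The coordinates of $x_t$ are *units*, and those of $u_t$ are *channels*. The label is 1 if a designated output unit is nonzero at time $T$, and 0 otherwise. An *architecture* specifies which entries of $A$ and $B$ may be nonzero. These entries and all entries of $c$ are its *weights*, and they range over $\mathbf R$.

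For $Q=2$, the units are threshold gates. The VC dimension of an architecture is the largest number of input sequences on which its weights realize all labelings.

**Definition 2.** Among architectures with at most $w$ weights, $n$ units and $n$ channels, we denote the largest VC dimension by

- $V_{\rm real}$, when the channels carry real numbers;
- $V_{\rm quant}$, when the channels carry elements of $\{0,\dots,Q-1\}$;
- $V_{\rm thr}$, when $Q=2$ and there is a single real channel.

The last case is the setting of (1), up to conventions on biases, the initial state and the read-out that do not affect the orders below.

**Assumption 1.** The parameters satisfy $100\le n\le w\le n^2$ and $T\ge\log^2 n$.

Every unit has a bias, so the choice $n=w$ places no separate restriction on the number of units.

In (2), the weights of a unit affect the computation only through comparisons of an inner product with fixed levels. We isolate this property as follows.

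**Definition 3.** Consider $r$ gates, where gate $k$ holds a vector $\theta_k\in\mathbf R^{d_k}$. A *comparison* for gate $k$ is a function $\theta_k\mapsto\mathbf 1\{\langle a,\theta_k\rangle\ge v\}$. In each of its $R$ rounds, an *$R$-round procedure* sends one comparison to each gate, in the order $1,\dots,r$. Each comparison is an arbitrary deterministic function of all earlier answers. The *transcript* is the list of the $rR$ answers.

A threshold network on a fixed input sequence is a $T$-round procedure.

## 3 Capacity Analysis

### 3.1 Analysis of the Quantized Network

A quantized unit cannot pass a real weight $\theta=0.\beta_1\beta_2\ldots$ to another unit. It can, however, compare $\theta$ with a number held in other units. If $\theta^{(t)}$ is the truncation of $\theta$ to $t$ bits, then

$$\beta_t=\mathbf 1\{\theta-\theta^{(t-1)}\ge2^{-t}\},\qquad \theta^{(t)}=\theta^{(t-1)}+\beta_t2^{-t}.\tag{3}$$

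Thus the resolution at which the network knows $\theta$ can double every few steps. One register holding $\theta^{(t)}$ can serve all the weights, because each input sequence needs to read only one of them.

Recursion (3) is the classical successive approximation rule of analog-to-digital conversion. The ability of adaptive queries to extract many bits from one threshold gate is known from online learning (Maass and Turán, 1994). Bit extraction is also a standard source of VC lower bounds (Koiran and Sontag, 1997; Bartlett et al., 1998), but those constructions pass real numbers between units. We implement (3) and two variants within (2), and we show that no other use of the weights does better.

**Theorem 1.** *Under Assumption 1, for every $Q\ge2$,*

$$V_{\rm thr}=\Theta\big(w\min\{T,\;n+\log T\}\big),\tag{4}$$

$$V_{\rm real}=\Theta\big(w\min\{T\log Q,\;n\log Q+\log T\}\big),\tag{5}$$

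$$V_{\rm quant}=\Theta\big(w\min\{T+\log Q,\;n\log Q\}\big).\tag{6}$$

With $n=w$, equation (4) gives $\Theta(wT)$ for $\log^2w\le T\le w$ and $\Theta(w^2)$ for $w\le T\le2^w$. This settles the polynomial range left open by (1). For dense networks with $w=n^2$, the order is $n^3$ whenever $n\le T\le2^n$.

Equations (5) and (6) show that the role of precision depends on the inputs. Before the memory is exhausted, the number of bits per unit multiplies $T$ for real inputs, but is only added to $T$ for quantized inputs. In each case, the worst architecture has realizable sample complexity $\Theta((V+\log(1/\delta))/\epsilon)$ for error $\epsilon$ and confidence $1-\delta$ (Hanneke, 2016). The proof of Theorem 1 is in Appendices A.2–A.4.

### 3.2 Refinement Schedule

The usual upper bound counts the possible answers one time step after another, and pays a logarithm per weight at every step. The following theorem removes the logarithm from the term that is linear in time.

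**Theorem 2.** *Let $1\le d_k\le D$, $W=\sum_kd_k$ and $L=8+2\log D$. Fix $m$ procedures with $R$ rounds. Let $M$ be the number of distinct $m$-tuples of transcripts obtained as $(\theta_1,\dots,\theta_r)$ varies. Then*

$$\log M\le24\,WR+4\,WL\log_2(2mrR)+1.\tag{7}$$

To prove this, we describe the weights by cells of increasing resolution, as in Algorithm 1. A comparison is *open* if the current description does not determine its answer. A comparison drawn independently of a fine cell rarely splits that cell. An adaptive comparison can split it often, but only if the transcript carries information about the cell. That information must itself have come from open comparisons, each of which supplies at most one bit. These two facts give a contraction.

> **Algorithm 1: Successive quantization of the weights (used only in the proof)**
>
> 1. Start with an empty description.
> 2. For $k=1,\dots,r$:
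>    - form the conditional distribution of the open comparisons for gate $k$, giving round $t$ the weight $(1+4/L)^{-t}$;
>    - partition the remaining values of $\theta_k$ so that each cell is split by at most an $e^{-L}$ fraction of these comparisons;
>    - append the index of the cell containing $\theta_k$ to the description.
> 3. Perform step 2 a total of $\lceil 6R/L+\log_2(mrR)\rceil$ times.

Each sweep adds $O(WL)$ to the entropy of the description, and one sweep is needed per $\Theta(L)$ rounds. Theorem 2 allows dependence within a round, so it also applies to stacked recurrent networks, with no factor for their depth. Its proof is in Appendix A.1.

## 4 Numerical Example

Table 1 gives an exact trace of (3) for $Q=4$ and $\theta=23/32$, whose first four bits are $1011$. The register consists of two units and represents $y_1/4+y_2/16$. To output bit $i$, the input sequence is timed to end just after comparison $i$.

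| Cycle $t$ | Register before | $\theta-\theta^{(t-1)}-2^{-t}$ | Bit | Register after |
|---|---|---|---|---|
| 1 | $(0,0)$ | $7/32$ | 1 | $(2,0)$ |
| 2 | $(2,0)$ | $-1/32$ | 0 | $(2,0)$ |
| 3 | $(2,0)$ | $3/32$ | 1 | $(2,2)$ |
| 4 | $(2,2)$ | $1/32$ | 1 | $(2,3)$ |

*Table 1: Reading one weight at increasing resolution.*

Table 2 compares (1) with (4) when $n=w$.

| Length $T$ | Lower bound in (1) | Upper bound in (1) | True order |
|---|---|---|---|
| $\sqrt w$ | vacuous | $w^{3/2}\log w$ | $w^{3/2}$ |
| $w/\log w$ | vacuous | $w^2$ | $w^2/\log w$ |
| $w^2$ | $w\log w$ | $w^2$ | $w^2$ |

*Table 2: VC dimension of recurrent threshold networks.*

## 5 Conclusion

We have determined the largest VC dimension of quantized recurrent networks in terms of the weights, the units, the precision and the sequence length. Rounding does not give the logarithmic dependence on length that is known for noise, because a network can read its weights at increasing resolution.

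For $6\le T<\log^2n$, our lower bounds remain valid, and our upper bounds hold with an additional term $O(w\log^2n)$. We do not determine the exact order throughout this short range.

## A Supplementary Information

We give the proof of Theorem 2, the upper bounds of Theorem 1, the networks used for the lower bounds, and the choice of their sizes.

### A.1 Proof of Theorem 2

We need a cutting lemma with explicit dependence on the dimension. The argument is the random sampling method of Clarkson (1987) and Haussler and Welzl (1987); see also Meiser (1993). We include it for completeness. A comparison *splits* a set if it is not constant on that set.

**Lemma 1.** *Let $X\subset\mathbf R^d$ be finite, let $0<\varepsilon\le1/2$, and let $\nu$ be a finitely supported measure on comparisons, with total mass $|\nu|$. There is a partition of $X$ into at most $(16d^2/\varepsilon)^{2d}$ parts such that the comparisons splitting any one part have mass at most $\varepsilon|\nu|$.*

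*Proof.* Discard the comparisons that do not split $X$. If no mass remains, one part suffices. Otherwise, normalize $\nu$ to a probability measure.

Enclose $X$ in the interior of a simplex $\Delta$. Represent each comparison by a hyperplane that avoids $X$ and induces the same split. This property survives small perturbations. We may therefore assume that these hyperplanes and the $d+1$ facet hyperplanes of $\Delta$ are in general position: any $d$ meet in exactly one point, and no $d+1$ meet.

Put $y=8d^2/\varepsilon\ge16$ and $N=\lceil y^2\rceil$, so that $N+d+1\le2y^2$. Draw $N$ hyperplanes independently from $\nu$. They divide $\Delta$ into closed polytopes, which we call regions. For every face $F$ of a region, fix a vertex $v(F)$. A *flag* is a chain of faces $F_0\subset\dots\subset F_d$ with $\dim F_j=j$.

Every point of a region $F_d$ lies in the convex hull of $v(F_0),\dots,v(F_d)$ for some flag ending in $F_d$. Indeed, a point of $F_j$ lies on a segment from $v(F_j)$ to a point of a facet of $F_j$, and we continue inductively in that facet. Assign each point of $X$ to one such flag. This defines the partition.

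In a flag, $F_{j-1}=F_j\cap H_j$ for distinct hyperplanes $H_1,\dots,H_d$. These meet in $F_0$, and no other hyperplane contains $F_0$. Hence the ordered list $H_1,\dots,H_d$, with a choice of side for each, determines $F_d$ and the flag. The number of parts is at most

$$\big(2(N+d+1)\big)^d\le(4y^2)^d=(16d^2/\varepsilon)^{2d}.$$

Say that a hyperplane *cuts* a list of points if there are points of the list strictly on both sides. If a comparison splits a part, its hyperplane cuts the corresponding list $v(F_0),\dots,v(F_d)$. No sampled hyperplane cuts that list, since the list lies in one region.

Each such list is specified by $s=d(d+1)\le2d^2$ indices of samples or facets of $\Delta$. Fix the indices and condition on the samples they name. If the hyperplanes cutting the resulting list have mass greater than $\varepsilon$, the probability that all other samples fail to cut it is at most $e^{-\varepsilon(N-s)}$. By a union bound, the partition fails with probability at most

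$$(2y^2)^se^{-\varepsilon(N-s)}\le\exp\big(2d^2y-\varepsilon y^2/2\big)=\exp(-\varepsilon y^2/4)<1.$$

Here we used $\log(2y^2)\le y$ and $N-s\ge y^2/2$. ∎

We write $H$ for entropy and $I$ for mutual information. Let $Y,U$ be finite random variables, and let $U'$ have the law of $U$ and be independent of $Y$. For every $\{0,1\}$-valued function $f$, the Donsker–Varadhan inequality gives

$$L\,\mathbb Ef(Y,U)\le I(Y;U)+\log\mathbb Ee^{Lf(Y,U')}\le I(Y;U)+e^L\,\mathbb Ef(Y,U').\tag{8}$$

This way of paying for dependence is familiar from information-theoretic generalization bounds (Russo and Zou, 2016; Bassily et al., 2018).

*Proof of Theorem 2.* Choose one parameter tuple for each realized $m$-tuple of transcripts, and let $\vartheta=(\vartheta_1,\dots,\vartheta_r)$ be uniform on these $M$ choices. Then $H(\vartheta)=\log M$, and the transcripts together determine $\vartheta$.

Let $Z_{it}$ be the answers received by procedure $i$ in rounds $1,\dots,t$. Let $q_{itk}$ be its comparison for gate $k$ in round $t$. This comparison is a function of the answers preceding it, and hence of $Z_{it}$.

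**Open comparisons.** A *description* $G$ is a function of $\vartheta$. A comparison for gate $k$ is *open at $g$* if it splits the support of $\vartheta_k$ given $G=g$. With $\lambda=1+4/L$, define

$$\pi_{itk}(G)=\Pr[q_{itk}\text{ is open at }G],\qquad \Psi_k(G)=\sum_{i,t}\lambda^{-t}\pi_{itk}(G),\qquad \Psi=\sum_k\Psi_k.$$

None of these quantities increases when information is appended to $G$.

Given $G$ and the preceding answers, the next comparison is known. Its answer is determined if the comparison is not open, and has entropy at most $\log2<1$ otherwise. The chain rule therefore gives

$$H(Z_{it}\mid G)\le\sum_{s\le t}\sum_k\pi_{isk}(G).\tag{9}$$

**Refinement of one gate.** Fix $k$. For each value $g$ of $G$, define

$$\nu_g(q)=\mathbf 1\{q\text{ is open at }g\}\sum_{i,t}\lambda^{-t}\Pr[q_{itk}=q\mid G=g].$$

Then $\mathbb E|\nu_G|=\Psi_k(G)$. Apply Lemma 1 to $\nu_g$ and the conditional support of $\vartheta_k$, with $\varepsilon=e^{-L}$. Let $U$ be the index of the part containing $\vartheta_k$. Since $\log(16d_k^2)\le L$,

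$$H(U\mid G)\le4d_kL.\tag{10}$$

Let $f_g(q,u)$ indicate that $q$ splits part $u$. This is the same as $q$ being open at $(g,u)$, and it implies that $q$ is open at $g$. Lemma 1 thus gives, for every $u$,

$$\sum_{i,t}\lambda^{-t}\,\mathbb E\big[f_g(q_{itk},u)\mid G=g\big]\le e^{-L}|\nu_g|.$$

Apply (8) to $(q_{itk},U)$ conditionally on $G=g$. Multiply by $\lambda^{-t}$, sum over $i$ and $t$, and average over $g$. Since $q_{itk}$ is a function of $Z_{it}$, we obtain

$$L\,\Psi_k(G,U)\le\sum_{i,t}\lambda^{-t}I(Z_{it};U\mid G)+\Psi_k(G).\tag{11}$$

**One sweep.** Starting from $G$, refine the gates in turn. That is, construct $U_k$ as above from the description $(G,U_1,\dots,U_{k-1})$, and put $G^+=(G,U_1,\dots,U_r)$. By the chain rule,

$$\sum_kI(Z_{it};U_k\mid G,U_1,\dots,U_{k-1})\le H(Z_{it}\mid G).$$

Summing (11) over $k$, and using monotonicity and then (9), we get

$$L\,\Psi(G^+)\le\sum_{i,t}\lambda^{-t}H(Z_{it}\mid G)+\Psi(G)\le\Big(\frac{\lambda}{\lambda-1}+1\Big)\Psi(G)=\Big(\frac L4+2\Big)\Psi(G).$$

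Since $L\ge8$, this inequality and (10) yield

$$\Psi(G^+)\le\tfrac12\Psi(G),\qquad H(G^+)\le H(G)+4WL.\tag{12}$$

**Iteration.** The empty description has $\Psi\le mrR$. Let $G$ be the result of $S=\lceil6R/L+\log_2(mrR)\rceil$ sweeps. By (9) and (12),

$$H(\vartheta\mid G)\le\sum_iH(Z_{iR}\mid G)\le\lambda^R\Psi(G)\le e^{4R/L}\,mrR\,2^{-S}\le1.$$

Consequently, $\log M\le H(G)+1\le4WLS+1$, which implies (7). ∎

### A.2 Proof of the Upper Bounds in Theorem 1

Suppose that $m$ sequences are shattered. We may assume $y=m/w\ge1$. Unit $k$ has a weight vector $\theta_k$ of dimension $d_k\le D:=2n+1$, and $\sum_kd_k\le w$. At each step it outputs $\sigma_Q(\langle a,\theta_k\rangle)$, where $a$ consists of entries of $(x_{t-1},u_t,1)$.

**Bound from the memory.** This is the counting argument of Koiran and Sontag (1998), applied to $Q$ levels. On the $m$ sequences, at most $mTQ^n$ vectors $a$ can reach a given unit, whatever the weights. Its outputs on all of them are determined by $N\le mTQ^{n+1}$ fixed comparisons.

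Homogeneous halfspaces in $\mathbf R^{d_k+1}$ have VC dimension $d_k+1$. By the lemma of Sauer (1972), these comparisons therefore have at most $(N+1)^{d_k+1}\le(N+1)^{2d_k}$ answer patterns. The patterns of all units determine the labels, so $2^m\le(N+1)^{2w}$. Thus

$$y\le C(n\log Q+\log T+\log w+\log y).$$

For quantized inputs, we may instead take $N\le Q^{2n+1}$. Since $w\le n^2$, we conclude that

$$V_{\rm real}\le Cw(n\log Q+\log T),\qquad V_{\rm quant}\le Cwn\log Q.\tag{13}$$

**Bound from the length, for real inputs.** Binary search determines $\sigma_Q(\langle a,\theta_k\rangle)$ with $\lceil\log_2Q\rceil$ comparisons. Each input sequence therefore defines a procedure with $R=T\lceil\log_2Q\rceil$ rounds, whose transcript determines its label. Theorem 2 gives

$$y\le C\big(R+\log n\,(\log n+\log R+\log y)\big).$$

For $z\ge1$, we have $\log n\log z\le\log^2n+\log^2z\le\log^2n+C\sqrt z$. Hence $y\le C(R+\log^2n+\sqrt y)$, and

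$$V_{\rm real}\le Cw(T\log Q+\log^2n).\tag{14}$$

**Bound from the length, for quantized inputs.** To each scalar weight $\theta$, associate the residue

$$\tilde\theta=\frac{\lfloor DQ\theta\rfloor}{DQ}\bmod Q.$$

There are at most $(DQ^2)^w$ lists of residues. Fix one, and consider only weights with these residues. Every vector $a$ now has entries in $\{0,\dots,Q-1\}$. For $z=\langle a,\theta_k\rangle$ and $\tilde z=\langle a,\tilde\theta_k\rangle$, it follows that

$$z-\tilde z\in Q\mathbf Z+[0,1).$$

Thus $\lfloor z\rfloor$ is congruent modulo $Q$ to $\lfloor\tilde z\rfloor$ or $\lfloor\tilde z\rfloor+1$. Let $v_1<v_2$ be the representatives of these two classes in $\{0,\dots,Q-1\}$. They depend only on $a$ and the fixed residues.

The three comparisons $z\ge0$, $z\ge Q$ and $z\ge v_2$ determine $\sigma_Q(z)$. The first two detect saturation, and otherwise the third chooses between $v_1$ and $v_2$. Theorem 2 therefore applies to each list of residues with $R=3T$. Summing over the lists adds $w\log(DQ^2)$ to the logarithm of the number of labelings. Solving for $y$ as before gives

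$$V_{\rm quant}\le Cw(T+\log Q+\log^2n).\tag{15}$$

Under Assumption 1, equations (13)–(15) give the upper bounds in (5) and (6). The upper bound in (4) follows from (5) with $Q=2$. ∎

### A.3 Auxiliary Networks for the Lower Bounds

Fix integers $1\le K\le J$ and $b\ge1$. Given arbitrary bits $\beta_{kji}$, for $k\le K$, $j\le J$ and $i\le b$, set

$$\theta_{kj}=\sum_{i=1}^b\beta_{kji}2^{-i}+2^{-b-1}\in(0,1).$$

Each network below has one input sequence for every triple $(k,j,i)$. The sequence does not depend on the bits, and its label is $\beta_{kji}$. The architecture therefore shatters $KJb$ sequences.

In an update rule, units on the right-hand side have their previous values and channels have their current values. The output unit is $o$, and unspecified inputs are zero. In all three networks, zero input preserves the zero state, so we pad each sequence with initial zeros to length $T$.

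We write $[z>0]$ for an indicator. Only finitely many values of $z$ occur, so it equals $\sigma_Q(\Lambda z)/(Q-1)$ for sufficiently large $\Lambda$. The divisor is absorbed into the outgoing weights. Such units are therefore available for every $Q$. Finally, put $\ell=\lfloor\log_2Q\rfloor$.

#### A.3.1 Successive approximation

Let $b\le J\ell$. The channels are $\alpha_k$ for $k\le K$, and $\gamma_j,v_a,v'_a$ for $j,a\le J$. The units are

$$\begin{aligned}
e_k&\leftarrow[e_k+\alpha_k>0],\qquad z_j\leftarrow[z_j+\gamma_j>0],\\
s_k&\leftarrow\Big[\sum_j\theta_{kj}z_j-\sum_a2^{-a\ell}(y_a+v_a)+e_k-1>0\Big],\\
o&\leftarrow\Big[\sum_ks_k>0\Big],\\
g_a&\leftarrow\sigma_Q\big(v'_a+Q(o-1)\big),\qquad y_a\leftarrow\sigma_Q(y_a+g_a).
\end{aligned}$$

The sequence for $(k,j,i)$ first sends $\alpha_k=1$ and then $\gamma_j=1$. This sets $e_k=z_j=1$ permanently. All other address units remain zero, and so does $s_{k'}$ for every $k'\ne k$.

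Next come cycles $t=1,\dots,i$, each with four steps. Put $a=\lceil t/\ell\rceil$ and $\delta=2^{a\ell-t}\in\{1,\dots,Q-1\}$. The first step of cycle $t$ sends $v_a=\delta$, and the third sends $v'_a=\delta$. The last cycle is stopped after its second step, so the total length is $4i$.

We claim that, before cycle $t$, all units $g_{a'}$ are zero and

$$y_{a'}=\sum_{h<t,\ \lceil h/\ell\rceil=a'}\beta_{kjh}\,2^{a'\ell-h}\qquad\text{for every }a'.$$

This holds for $t=1$. Given the claim for $t$, the first step computes

$$s_k=\Big[\theta_{kj}-\sum_{h<t}\beta_{kjh}2^{-h}-2^{-t}>0\Big]=\beta_{kjt}.$$

The second step copies this bit to $o$. The third sets $g_a=\delta\beta_{kjt}$, and the fourth adds it to $y_a$. No saturation occurs, because $y_a\le2^\ell-1\le Q-1$. Every $g_{a'}$ vanishes at a step with $v'_{a'}=0$, so the register undergoes no other change. This proves the claim, and the final label is $\beta_{kji}$.

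All inputs are quantized. There are at most $6J$ units and $4J$ channels, and the number of weights is $3KJ+6K+9J+1\le19KJ$.

For $Q=2$, at most one channel is nonzero at each step, and its value is 1. Number the channels $1,\dots,p$. Replace them by a single channel $u$ that carries the number of the active channel, or 0 if none is active. Add units

$$\tau_h\leftarrow[u-h+\tfrac12>0],\qquad h=1,\dots,p+1,$$

and substitute $\tau_h-\tau_{h+1}$ for channel $h$. This delays the computation by one step, so we append one zero to each sequence. The resulting threshold network has at most $11J$ units and $48KJ$ weights, and needs length at most $4b+1$.

#### A.3.2 Increasing input gain

Let $b=h\ell$ with $1\le h\le J$. The channels are $u_j$ for $j\le J$ and $\alpha_k$ for $k\le K$. The units are

$$\begin{aligned}
s_k&\leftarrow\sigma_Q\Big(2\sum_j\theta_{kj}u_j-\sum_{a=1}^h2^{a\ell}y_{2a-1}-2^b\alpha_k\Big),\\
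y_1&\leftarrow\sigma_Q\Big(\sum_ks_k\Big),\qquad y_{a+1}\leftarrow\sigma_Q(y_a)\quad(1\le a<2h),\\
g&\leftarrow\sigma_Q(y_1/2),\qquad o\leftarrow\sigma_Q(y_2-2g).
\end{aligned}$$

For $(k,j,i)$, write $i=i_1+(\rho-1)\ell$ with $1\le i_1\le\ell$ and $1\le\rho\le h$. Put $i_t=i_1+(t-1)\ell$. The sequence has length $2\rho+2$. At step $2t-1$, for $t\le\rho$, it sends $u_j=2^{i_t-1}$, and $\alpha_{k'}=1$ for all $k'\ne k$. The units $s_{k'}$ with $k'\ne k$ are then always zero, and $s_k$ is zero at all other steps.

Define $F_0=0$, $F_t=\lfloor2^{i_t}\theta_{kj}\rfloor$ and $\eta_t=F_t-2^\ell F_{t-1}$. Then

$$0\le\eta_t<2^\ell,\qquad 2^\ell F_{t-1}=\sum_{a=1}^{t-1}2^{a\ell}\eta_{t-a}.$$

We show by induction that $s_k=\eta_t$ after step $2t-1$. After step $2t-2$, the delay line has $y_{2a-1}=\eta_{t-a}$ for $a<t$, and $y_{2a-1}=0$ for $a\ge t$. The next value of $s_k$ is therefore

$$\sigma_Q(2^{i_t}\theta_{kj}-2^\ell F_{t-1})=\eta_t.$$

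The last three steps compute $o=\eta_\rho\bmod2=F_\rho\bmod2=\beta_{kji}$.

There are at most $5J$ units, $2J$ channels and $13KJ$ weights. When $h=1$, all inputs belong to $\{0,\dots,Q-1\}$.

#### A.3.3 Sweep by a real input

This network has one real channel $u$. Its units are $\tau_h\leftarrow[u-h-\frac12>0]$ for $1\le h\le K+J+1$, together with

$$\begin{aligned}
e_k&\leftarrow[e_k+\tau_k-\tau_{k+1}>0],\qquad z_j\leftarrow[z_j+\tau_{K+j}-\tau_{K+j+1}>0],\\
s_k&\leftarrow\Big[\sum_j\theta_{kj}z_j-u+e_k-1>0\Big],\\
g&\leftarrow\Big[\sum_ks_k>0\Big],\qquad o\leftarrow\Big[2o+g-\sum_ks_k>0\Big].
\end{aligned}$$

The sequence for $(k,j,i)$ begins with $k+1,\ K+j+1,\ 0$. During these steps, all units $s_{k'}$ are zero. After them, $e_k=z_j=1$, and the other address units are zero. The sequence continues with the pairs

$$a2^{-i},\ (a+1)2^{-i},\qquad a=2^i-1,\ 2^i-3,\ \dots,\ 1,$$

and ends with one zero. Its length is $2^i+4$.

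These later inputs are at most 1, so the address does not change. Hence $s_k$ indicates $u<\theta_{kj}$, and the other units $s_{k'}$ stay zero. The unit $o$ becomes 1, permanently, one step after $s_k$ falls from 1 to 0. Such a fall requires the input to increase past $\theta_{kj}$, and during the sweep the input increases only within a pair. The label is therefore 1 exactly when $\theta_{kj}\in(a2^{-i},(a+1)2^{-i})$ for some odd $a$, that is, when $\beta_{kji}=1$.

There are at most $8J$ units and $24KJ$ weights.

### A.4 Size Parameters for the Networks

We complete the proof of Theorem 1 by choosing

$$J=\lceil n/100\rceil,\qquad K=\lceil w/(100n)\rceil.$$

Since $100\le n\le w\le n^2$, we have $K\le J\le n/50$ and $K\le w/n$. Therefore

$$w/10^4\le KJ\le w/50,$$

and every network in Appendix A.3 meets the size limits of Definition 2. For $T\ge6$, they give the following bounds.

| Network | Bits $b$ per stored weight | Lower bound $KJb$ | Applies to |
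|---|---|---|---|
| A.3.1 | $\min\{J\ell,\lfloor(T-1)/4\rfloor\}$ | $\Omega(w\min\{T,n\log Q\})$ | $V_{\rm quant}$, $V_{\rm thr}$ |
| A.3.2, $h=1$ | $\ell$ | $\Omega(w\log Q)$ | $V_{\rm quant}$ |
| A.3.2 | $\ell\min\{J,\lfloor T/2\rfloor-1\}$ | $\Omega(w\min\{T,n\}\log Q)$ | $V_{\rm real}$ |
| A.3.3 | $\lfloor\log_2(T-4)\rfloor$ | $\Omega(w\log T)$ | $V_{\rm real}$, $V_{\rm thr}$ |

Each of the three quantities appears in two rows, so it is at least half the sum of those two bounds. Finally,

$$\begin{aligned}
\min\{T,n+\log T\}&\le\min\{T,n\}+\log T,\\
\min\{T\log Q,n\log Q+\log T\}&\le\min\{T,n\}\log Q+\log T,\\
\min\{T+\log Q,n\log Q\}&\le\min\{T,n\log Q\}+\log Q.
\end{aligned}$$

These inequalities give the lower bounds in (4), (5) and (6). ∎
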